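# Number of Local Minima of Soft Committee Machines with Correlated Hidden Units

Claude

*Autonomous unpublished manuscript*

**– Traps That Natural Gradient Descent Cannot Remove –**

**Abstract.** Natural gradient descent with a low learning rate has been found to avoid the saddle of a soft committee machine with two hidden units, even when the teacher weight vectors are strongly correlated. We ask how many local minima such a correlation can create in larger machines. We consider error-function units, Gaussian input of dimension $N$, and $K$ hidden units in both teacher and student. For all $K\ge3$ and $N\ge2$ we construct open sets of teachers, with all overlaps arbitrarily close to 1, whose generalization error has at least $2^{cK\min(K,N)}$ nondegenerate local minima up to permutation. Here $c>0$ is an absolute constant. All but at most one of these minima have a positive, although very small, error. Each attracts both conventional and natural gradient descent in the limit of a low learning rate. Conversely, no teacher has more than $20^{K(K+1)}$ strict local minima in any dimension. The largest possible number is therefore $2^{\Theta(K^2)}$ for $N\ge K$.

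## I. Introduction

Gradient learning in a multilayer perceptron can be delayed by a saddle or stopped by a local minimum. The saddles that come from permutation symmetry produce the plateaus of conventional gradient descent (GD) [1, 2], and natural gradient descent (NGD) shortens these plateaus by changing the metric [3, 4]. Inoue, Park and Okada [5] examined teachers with two correlated hidden units. They found that the plateau of GD grows as the two weight vectors approach each other, whereas the learning curves of NGD at a low learning rate hardly change. A change of metric, however, cannot destabilize a nondegenerate local minimum. This leads to our question: how many local minima can a strongly correlated teacher have?

For ReLU units and Gaussian input, Safran and Shamir [6] proved with computer assistance that non-global local minima exist, and Arjevani and Field [7] analyzed symmetric families of them. Recent work describes such families by order parameters, with numerical results for error-function units [8], and gives an example with three ReLU units [9]. A binomial number of components of minima, all realizing one function, has been exhibited in a ReLU regression problem [10]. A study of teacher geometry found local minima to be more prominent when the teacher units are dissimilar [11]. For a finite training set even one unit can have exponentially many minima [12], but that construction relies on choosing the inputs. For Gaussian input and a student of the same size as the teacher, we know of no earlier lower bound, up to permutation, that grows faster than exponentially in $K$.

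In this paper we show that the largest number is $2^{\Theta(K^2)}$ for $N\ge K$, and that nearly identical teacher units attain this order. For such teachers the generalization error compares the moments of the two sets of weight vectors one after another. We take this idea from the analysis of Gaussian mixtures at a low signal-to-noise ratio [13, 14], and let different directions shrink at different rates. The task is then to find many rigid point configurations with the same low moments. We construct them by adapting Strassen's degeneration of matrix multiplication into independent scalar products [15].

## II. Model

The teacher and the student are soft committee machines with $K$ hidden units each:

$$
f_B(\xi)=\sum_{i=1}^K g(B_i^T\xi),\qquad f_J(\xi)=\sum_{i=1}^K g(J_i^T\xi). \tag{1}
$$

Here $B_i,J_i\in\mathbb R^N$ and $\xi\sim\mathcal N(0,I)$. Except in Sec. V C, $g(x)=\mathrm{erf}(x/\sqrt2)$. We write $\langle\cdot\rangle$ for the average over $\xi$ and $\|\cdot\|$ for the corresponding $L^2$ norm. As in [5], the student's output is modeled with Gaussian noise of variance $\sigma^2$. The generalization error and the blocks of the Fisher information matrix $G$ are

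$$
\epsilon_g(J)=\frac{\|f_J-f_B\|^2}{2\sigma^2},\qquad
G_{ij}=\frac{1}{\sigma^2}\left\langle g'(J_i^T\xi)\,g'(J_j^T\xi)\,\xi\xi^T\right\rangle. \tag{2}
$$

The overlaps are $Q_{ij}=J_i^TJ_j$, $R_{ij}=J_i^TB_j$ and $T_{ij}=B_i^TB_j$. In the limit of a low learning rate $\eta$, on-line GD and NGD follow, in the time $\alpha$,

$$
\frac{dJ}{d\alpha}=-\eta\nabla\epsilon_g\qquad\text{and}\qquad
\frac{dJ}{d\alpha}=-\eta\,G^{-1}\nabla\epsilon_g. \tag{3}
$$

A *stable state* is a critical point of $\epsilon_g$ at which both the Hessian and $G$ are positive definite. It is an exponentially attracting fixed point of both flows in (3). A *trap* is a stable state with $\epsilon_g>0$. Two students are *equivalent* if they differ by a permutation of the hidden units.

## III. Theory

### A. Moments and generalization error

For vectors $b_c$ and multi-indices $\nu$, define

$$
\varphi_{c,\nu}(\xi)=g^{(|\nu|)}(b_c^T\xi)\,\frac{\xi^\nu}{\nu!}. \tag{4}
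$$

**Lemma 1.** *If the $b_c$ are nonzero and $b_c\ne\pm b_{c'}$ for $c\ne c'$, the functions $\varphi_{c,\nu}$ with $|\nu|\ge1$ are linearly independent.*

*Proof.* For $k\ge1$ we have $g^{(k)}(x)=h_k(x)e^{-x^2/2}$, where $h_k$ is a polynomial of degree $k-1$. A linear relation therefore reads

$$
\sum_c P_c(\xi)\,e^{-(b_c^T\xi)^2/2}=0,\qquad P_c(\xi)=\sum_k h_k(b_c^T\xi)\,P_{c,k}(\xi),
$$

with $P_{c,k}$ homogeneous of degree $k$. The nonzero terms of $P_c$ have distinct degrees $2k-1$, so a nontrivial relation has some $P_c\neq0$. On a generic line through the origin, the nonzero $P_c$ stay nonzero and the Gaussians have distinct widths. The widest Gaussian that occurs cannot be canceled at infinity. ∎

In particular, suppose that all $J_i$ and $B_i$ have a positive first component. Then $\epsilon_g=0$ only if $J$ is equivalent to $B$. To see this, apply $\xi^T\nabla_\xi$ to $f_J-f_B=0$ and use the case $|\nu|=1$.

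We now assign positive integer *grades* $d_1,\dots,d_D$ to the coordinates of $\mathbb R^D$ and fix an integer cutoff $L\ge\max_j d_j$. The grade of a monomial $x^\nu$ is $d(\nu)=\sum_jd_j\nu_j$. A configuration $X=(X_1,\dots,X_k)$ of points in $\mathbb R^D$ has moments

$$
M_\nu(X)=\sum_{u=1}^kX_u^\nu. \tag{5}
$$

Let $M_{\le\ell}$ be the map that lists the moments of grade at most $\ell$. We call $X$ *regular* if every $M_{\le\ell}$ with $\ell\le L$ has constant rank near $X$, and $M_{\le L}$ has rank $kD$. A *matched family* is a finite set of regular $k$-point configurations with the same value of $M_{\le L}$, no two of which differ by a permutation.

A single point is regular, because its $M_{\le\ell}$ contains the coordinates of grade at most $\ell$ and depends on no others. It thus forms a matched family with one member.

**Lemma 2.** *Let $\mathcal F_1,\dots,\mathcal F_r$ be matched families in $\mathbb R^D$ for the same grades and cutoff, whose numbers of points add up to $K$. For $N=D$ there are teachers, with every $B_i$ arbitrarily close to the first unit vector $e_1$, that have at least $\prod_c|\mathcal F_c|$ inequivalent stable states. All but at most one of these are traps.*

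*Proof.* Choose distinct centers $b_1,\dots,b_r$ close to $e_1$, and fix $Y^c\in\mathcal F_c$. Put $S_\kappa=\mathrm{diag}(\kappa^{d_1},\dots,\kappa^{d_D})$ for a small $\kappa>0$. The teacher weight vectors are $b_c+S_\kappa Y^c_u$, and we write the student weight vectors as $b_c+S_\kappa X_u^c$.

All derivatives of $g$ are bounded, so $f_J-f_B$ is a smooth $L^2$-valued function of $(\kappa,X)$. Taylor's formula in $\kappa$ gives

$$
f_J-f_B=\sum_c\sum_{1\le d(\nu)\le L+1}\kappa^{d(\nu)}\{M_\nu(X^c)-M_\nu(Y^c)\}\,\varphi_{c,\nu}+\kappa^{L+2}E(\kappa,X), \tag{6}
$$

with $E$ smooth. Take any $\bar X=(\bar X^1,\dots,\bar X^r)$ with $\bar X^c\in\mathcal F_c$. We shall find a stable state near $\bar X$.

In each cluster, go through the moments of grade at most $L$ in order of increasing grade. Select a moment whenever its differential at $\bar X^c$ is independent of those already selected. By regularity, $KD$ moments are selected in all. Denote their grades by $\ell_j$ and their deviations from the teacher's values by $m_j$. The $m_j$ are local coordinates that vanish at $\bar X$.

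By the constant rank condition, the differential of any moment of grade $\ell\le L$ is spanned near $\bar X$ by the $dm_j$ with $\ell_j\le\ell$. On a small coordinate cube this moment therefore depends on those $m_j$ only. Hence

$$
M_\nu(X^c)-M_\nu(Y^c)=\sum_{j:\ \ell_j\le\ell}m_j\,H_{c,\nu,j}(m),\qquad \ell=d(\nu)\le L, \tag{7}
$$

with smooth functions $H_{c,\nu,j}$.

Substitute $m_j=\kappa^{L+1-\ell_j}\theta_j$ and set $\Phi(\kappa,\theta)=\kappa^{-L-1}(f_J-f_B)$. The term (7) enters $\Phi$ with the coefficient

$$
\sum_{j:\ \ell_j\le\ell}\kappa^{\ell-\ell_j}\,\theta_j\,H_{c,\nu,j}(m).
$$

No negative power of $\kappa$ occurs, and $m=0$ at $\kappa=0$. The terms of grade $L+1$ become constant there. Thus, on any bounded set of $\theta$, the map $\Phi$ extends smoothly to $\kappa=0$, where it is affine:

$$
\Phi(0,\theta)=\mathcal A\theta+\Phi(0,0). \tag{8}
$$

In $\mathcal A\theta$, the function $\varphi_{c,\nu}$ belonging to the $j$th selected moment has coefficient $\theta_j$. By Lemma 1, $\mathcal A$ is injective. Hence $\|\Phi(0,\theta)\|^2$ has a nondegenerate minimum. By the implicit function theorem, $\|\Phi(\kappa,\theta)\|^2$ has a nondegenerate local minimum nearby for small $\kappa$, and $\partial\Phi/\partial\theta$ is injective there.

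For $\kappa>0$ the map $\theta\mapsto J$ is a local diffeomorphism. So the Hessian of $\epsilon_g$ and the matrix $G$ are both positive definite at this point. It is a stable state, and

$$
X\to\bar X,\qquad \epsilon_g=O(\kappa^{2L+2})\qquad(\kappa\to0). \tag{9}
$$

Since the centers are distinct, different choices of $\bar X$ give inequivalent students for small $\kappa$. At most one of them is equivalent to the teacher, and the others have $\epsilon_g>0$. ∎

### B. Dynamics in a larger input space

Extra input dimensions might provide an escape route from a trap. For the error function they do not.

**Lemma 3.** *A stable state remains a stable state when $\mathbb R^D$ is embedded in $\mathbb R^N$ with $N>D$.*

*Proof.* Reflection of the new coordinates preserves $\epsilon_g$ and the Fisher metric. So the point stays critical, and neither the Hessian nor $G$ couples old and new directions. Put $x_i=J_i^T\xi$. For displacements $V_i\perp\mathbb R^D$, the second variation of $\sigma^2\epsilon_g$ is

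$$
\sum_{i,j}V_i^TV_j\,\langle g'(x_i)g'(x_j)\rangle+\sum_i|V_i|^2\,\langle(f_J-f_B)\,g''(x_i)\rangle. \tag{10}
$$

Since $g''(x)=-xg'(x)$, the last average equals $-\sigma^2J_i^T\nabla_{J_i}\epsilon_g=0$. The Hessian thus coincides with $G$ in the new directions. The functions $g'(x_i)$ are linearly independent, because a relation among them, multiplied by $\xi_1$, would give a null vector of $G$ in $\mathbb R^D$. Hence (10) is positive definite. ∎

A trap also confines on-line learning in the thermodynamic limit at a small finite $\eta$. The order parameter equations of GD and NGD [2, 4, 5] have the form

$$
\frac{d(Q,R)}{d\alpha}=\eta F_1+\eta^2F_2,
$$

where $\eta F_1$ is induced by (3) and $F_2$ is continuous wherever $G$ is nonsingular. All admissible $(Q,R)$ are realized with $N=2K$. In this dimension a trap $J^*$ lies in the span of the teacher, since otherwise rotations would move it at constant error. Consequently $|J-J^*|^2$ is a continuous function of $(Q,R)$.

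Take the component of $\{\epsilon_g\le\epsilon_g(J^*)+e\}$ that contains $J^*$. For small $e>0$ it is compact, $G$ is nonsingular on it, and its boundary has no critical point. On that boundary $d\epsilon_g/d\alpha\le-c_1\eta+c_2\eta^2$ with $c_1>0$. For small $\eta$, a trajectory that starts inside never leaves, and its error never falls below $\epsilon_g(J^*)$.

## IV. Results

We begin with three hidden units. Give the coordinates $(t,y)$ of $\mathbb R^2$ the grades $2$ and $3$, and let $L=6$. The nonconstant monomials up to this cutoff are $t,t^2,t^3,y,ty,y^2$. Their moments agree on the two configurations

$$
(t_u)=(-1,0,1),\qquad (y_u)=\pm(1,-2,1). \tag{11}
$$

The Jacobian of the six moments is block triangular. Its diagonal blocks have rows $(1),(2t_u),(3t_u^2)$ and $(1),(t_u),(2y_u)$, and both are invertible. So (11) is a matched family. By the proof of Lemma 2, the teacher

$$
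B_1=(1-\kappa^2,\ \kappa^3),\qquad B_2=(1,\ -2\kappa^3),\qquad B_3=(1+\kappa^2,\ \kappa^3)
$$

has a trap near its mirror image when $\kappa$ is small.

Repeating this example gives one binary choice for every three hidden units. Much larger families exist. Let $p(n)$ be the number of partitions of $n$ into three positive parts, which is the integer nearest to $n^2/12$.

**Proposition.** *For every $n\ge9$, and for suitable grades and cutoff, there is a matched family of $2^{p(n)}$ configurations of $8n+11$ points in $\mathbb R^{3n+2}$.*

We prove this in Sec. V. It gives our main result.

**Theorem 1.** *Let $K\ge3$, $N\ge2$ and $\delta>0$. Let $\beta$ be either $\lfloor K/3\rfloor$ or*

$$
\beta=p(n)\left\lfloor\frac{K}{8n+11}\right\rfloor\quad\text{for some } n\ge9\text{ with }3n+2\le N. \tag{12}
$$

*There is a nonempty open set of teachers with $|T_{ij}-1|<\delta$ for all $i,j$, each of which has at least $2^\beta$ inequivalent stable states, including at least $2^\beta-1$ traps. One can always take $\beta\ge cK\min(K,N)$ with an absolute constant $c>0$. For $N\ge K$ and $K\to\infty$, one can take $\beta=(1-o(1))K^2/768$.*

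*Proof.* Take $\lfloor K/3\rfloor$ copies of the family (11), or $\lfloor K/(8n+11)\rfloor$ copies of the family in the Proposition. Use single points for the remaining units, and apply Lemmas 2 and 3. By the implicit function theorem, the finitely many stable states persist under small changes of the teacher. They stay inequivalent, and positive errors stay positive.

Put $m=\min(K,N)$. If $m<83$, then $\lfloor K/3\rfloor\ge K/5\ge Km/410$. If $m\ge83$, take $n=\lfloor(m-11)/8\rfloor$. Then $p(n)$ is at least a constant times $m^2$, and the second factor in (12) is at least $K/(2m)$. For $m=K$ this choice gives $p(n)=(1-o(1))K^2/768$. ∎

For $N\ge K$ the open set contains linearly independent teachers, and the order $K^2$ of the exponent cannot be improved.

**Theorem 2.** *For every teacher with $K$ hidden units and every $N$, $\epsilon_g$ has at most $20^{K(K+1)}$ strict local minima.*

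*Proof.* If $N\ge K+2$, a student outside the span of the teacher can be moved continuously by rotations that fix the teacher. Strict local minima therefore lie in this span, and they remain strict minima of the restricted problem. So we may assume $N\le K+1$.

We differentiate the standard formula [2]

$$
\langle g(u^T\xi)g(v^T\xi)\rangle=\frac2\pi\arcsin\frac{u^Tv}{\sqrt{(1+|u|^2)(1+|v|^2)}}.
$$

With $\Delta(u,v)=(1+|u|^2)(1+|v|^2)-(u^Tv)^2\ge1$, this gives

$$
\frac{\pi\sigma^2}{2}\nabla_{J_i}\epsilon_g=(I+J_iJ_i^T)^{-1}\sum_j\left\{\frac{J_j}{\sqrt{\Delta(J_i,J_j)}}-\frac{B_j}{\sqrt{\Delta(J_i,B_j)}}\right\}. \tag{13}
$$

Take finitely many strict local minima. Surround them by disjoint balls, on whose boundaries the error exceeds its value at the center. For small vectors $h_i$, the function $\frac{\pi\sigma^2}{2}\epsilon_g-\sum_ih_i^TJ_i$ has a critical point in each ball. By Sard's theorem we can choose the $h_i$ so that all its critical points are nondegenerate. Each of them yields a solution of

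$$
\sum_j\{s_{ij}J_j-r_{ij}B_j\}=(I+J_iJ_i^T)h_i,\qquad
s_{ij}^2\,\Delta(J_i,J_j)=1,\qquad r_{ij}^2\,\Delta(J_i,B_j)=1, \tag{14}
$$

with $s_{ij}=s_{ji}>0$ and $r_{ij}>0$.

This is a square polynomial system. Its Jacobian is invertible at these solutions, since the last two sets of equations have an invertible Jacobian in $(s,r)$, and eliminating $(s,r)$ returns the nondegenerate critical point equations. The three sets have degrees at most $2$, $6$ and $4$. By Bézout's theorem the number of such solutions is at most

$$
2^{KN}\,6^{K(K+1)/2}\,4^{K^2}\le(8\sqrt6)^{K(K+1)}\le20^{K(K+1)}.\qquad∎
$$

## V. Construction

Here we prove the Proposition. We first find three matrix equations with many solutions, and then realize them as moment equations. A solution of a square system is called *simple* if the Jacobian is invertible there. Finitely many simple solutions persist under perturbations that are small in $C^1$ near them.

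### A. Three matrix equations

Put $q_{n+k}=k-1$ for $1\le k\le n$, and $q_k=0$ for the other indices in $\{1,\dots,2n+1\}$. Let $\mathcal W$ be the space of real $(2n+1)\times n$ matrices with $W_{ki}=0$ whenever $i\le q_k$. Its dimension is $3n(n+1)/2$.

**Lemma 4.** *There are $(2n+1)\times n$ matrices $C_1,C_2$ and symmetric $n\times n$ matrices $A_0,A_1,A_2$ such that the square system*

$$
W^TW=A_0,\qquad C_s^TW+W^TC_s=A_s\quad(s=1,2) \tag{15}
$$

*has at least $2^{p(n)}$ simple solutions in $\mathcal W$.*

*Proof.* Let $\tau>0$ be small and put $\gamma=\tau^{8n^2}$. For $1\le i,j\le n$ define

$$
\Gamma=\mathrm{diag}(\tau^{(i-n)^2}),\qquad P=\mathrm{diag}(\gamma^{-i}),\qquad P'=\mathrm{diag}(\gamma^{\,i-n+1/2}),
$$

$$
w_i=\tau^{i^2},\qquad \rho_{ij}=\tau^{(i+j)(2n-i-j)}.
$$

Let $\chi_{ij}=1$ for $i\le j$ and $\chi_{ij}=-1$ for $i>j$. If $i+j<n$, put $\mu_{ij}=\chi_{ki}\chi_{kj}$ with $k=n-i-j$. Otherwise put $\mu_{ij}=0$.

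Consider the following square system for an $n\times n$ matrix $Z$, an upper triangular $n\times n$ matrix $S$, and $v\in\mathbb R^n$:

$$
Z+Z^T=wv^T+vw^T, \tag{16}
$$

$$
P'S+S^TP'=PZ+Z^TP, \tag{17}
$$

$$
Z^T\Gamma Z+S+S^T=(\rho_{ij}\mu_{ij})_{i,j}. \tag{18}
$$

Write $Z_{ij}=\tau^{2ij}u_{ij}$. The diagonal of (16) determines $v_i=\tau^{i^2}u_{ii}$. Its other entries become

$$
u_{ij}+u_{ji}=\tau^{(i-j)^2}(u_{ii}+u_{jj}),\qquad i<j. \tag{19}
$$

Equation (17) determines $S$. For $i\le j$ it gives

$$
(S+S^T)_{ij}=\gamma^{\,n-i-j-1/2}\,\tau^{2ij}\,(u_{ji}+\gamma^{\,j-i}u_{ij}).
$$

Next we complete the square, as in Strassen's degeneration [15]:

$$
(k-n)^2+2k(i+j)=(i+j+k-n)^2+(i+j)(2n-i-j).
$$

After division by $\rho_{ij}$, equation (18) then reads

$$
\sum_{k=1}^n\tau^{(i+j+k-n)^2}u_{ki}u_{kj}+\lambda_{ij}\,(u_{ji}+\gamma^{\,j-i}u_{ij})=\mu_{ij},\qquad i\le j, \tag{20}
$$

where $\lambda_{ij}=\gamma^{\,n-i-j-1/2}\tau^{2ij}/\rho_{ij}$. Simple solutions of (19) and (20) correspond to simple solutions of (16)–(18).

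If $i+j<n$, then $\lambda_{ij}\le\tau^{3n^2}$. If $i+j\ge n$, then $\lambda_{ij}\ge\tau^{-2n^2}$, and in this case we divide (20) by $\lambda_{ij}$. All coefficients now converge as $\tau\to0$. In the limit, (19) says that $u_{ij}=\chi_{ij}z_{ij}$ with a symmetric matrix $z$, and (20) becomes

$$
z_{ij}=0\quad(i+j\ge n),\qquad z_{ki}z_{kj}=1\quad(i+j+k=n,\ k\ge1). \tag{21}
$$

Every unordered pair $\{i,j\}$ with $i+j<n$ belongs to exactly one partition $n=i+j+k$. So the second part of (21) splits into one independent system for each partition:

- Three distinct parts give $z_{ki}z_{kj}=z_{ij}z_{ik}=z_{ij}z_{jk}=1$.
- Parts $i,i,k$ with $i\ne k$ give $z_{ik}^2=z_{ii}z_{ik}=1$.
- Three equal parts give $z_{ii}^2=1$.

Each system has two solutions, with all unknowns equal to $1$ or all equal to $-1$. Its Jacobian determinant there is $\pm2$. Thus (21) has $2^{p(n)}$ simple solutions. We fix $\tau$ small enough that (16)–(18) has at least as many.

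Finally, for a large number $\Lambda$, set

$$
W=\begin{bmatrix}\Gamma^{1/2}Z\\ \Lambda I+S/\Lambda\\ v^T/\Lambda\end{bmatrix}. \tag{22}
$$

This is an affine bijection from the triples $(Z,S,v)$ onto $\mathcal W$. Each of $Z-wv^T$ and $P'S-PZ$ has the form $C^TW+\text{const}$. Hence (16) and (17) have the form of the two linear equations in (15). Moreover,

$$
W^TW-\Lambda^2I=Z^T\Gamma Z+S+S^T+\Lambda^{-2}(S^TS+vv^T).
$$

With $A_0=\Lambda^2I+(\rho_{ij}\mu_{ij})_{i,j}$, the system (15) is therefore an $O(\Lambda^{-2})$ perturbation of (16)–(18) in the variables $(Z,S,v)$. The simple solutions persist for large $\Lambda$. ∎

### B. Realization by moments

Name the $3n+2$ coordinates $t,\ a_1,\dots,a_{2n+1},\ y_1,\dots,y_n$. We choose

$$
d(t)=8n,\qquad d(a_k)=28n-q_k,\qquad d(y_i)=34n+i,\qquad L=86n. \tag{23}
$$

Call a monomial *pure* if it involves only $x=(t,a)$, and *mixed* otherwise. Every pure monomial of ordinary degree at most three has grade at most $84n$. Monomials of the types $aay$, $ayy$ and $yyy$ have grades above $88n$. The mixed monomials of grade at most $L$ are therefore exactly

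$$
t^sy_i\ \ (0\le s\le6),\qquad t^sa_ky_i\ \ (0\le s\le2),\qquad t^3a_ky_i\ \ (i\le q_k), \tag{24}
$$

$$
t^sy_iy_j\ \ (0\le s\le2,\ i\le j). \tag{25}
$$

Their number is

$$
7n+3(2n+1)n+\tfrac12n(n-1)+\tfrac32n(n+1)=(8n+11)\,n.
$$

For $8n+11$ points with given $x$-coordinates, prescribing the mixed moments is thus a square system for the $y$-coordinates.

We arrange the points in $2n+1$ groups of four, with seven extra points. In group $k$, the vector $a$ is the $k$th unit vector and $t$ takes the values $-3,-1,1,3$. The extra points have $a=0$ and $t=\Omega,2\Omega,\dots,7\Omega$, where $\Omega$ is large.

For a function $f$ on $\{-3,-1,1,3\}$, let $[f]$ be the sum of its four values. The function $\omega=(-1,3,-3,1)/\sqrt{20}$ satisfies

$$
[\omega]=[t\omega]=[t^2\omega]=0,\qquad[t^3\omega]\ne0,\qquad[\omega^2]=1.
$$

Since $\omega$, $t\omega$ and $t^2\omega$ are linearly independent, we can choose functions $h_{ki}$ with

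$$
[\omega h_{ki}]=0,\qquad[t\omega h_{ki}]=(C_1)_{ki},\qquad[t^2\omega h_{ki}]=(C_2)_{ki}. \tag{26}
$$

We require the moments (24) to take the values they have when $y_i=h_{ki}$ on group $k$ and $y_i=0$ on the extra points. The second and third sets in (24) then say precisely that

$$
y_i=h_{ki}+W_{ki}\,\omega\quad\text{on group }k,\qquad W\in\mathcal W. \tag{27}
$$

The first set says that the values $y_{li}$ on the extra points satisfy

$$
\sum_{l=1}^7l^s\,y_{li}=-\Omega^{-s}\,[t^s\omega]\sum_kW_{ki},\qquad0\le s\le6. \tag{28}
$$

This Vandermonde system has a unique solution. Its right side vanishes for $s\le2$, so the $y_{li}$ are linear in $W$ with coefficients $O(\Omega^{-3})$. The solutions of the linear conditions (24) are thus parametrized by $\mathcal W$. By the count above, these conditions are independent.

By (26) and (27), the matrices of the remaining moments (25) are

$$
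\begin{aligned}
&\text{const}+W^TW+O(\Omega^{-6})&&(s=0),\\
&\text{const}+[t^s\omega^2]\,W^TW+C_s^TW+W^TC_s+O(\Omega^{s-6})&&(s=1,2).
\end{aligned} \tag{29}
$$

The constants do not depend on $W$ or $\Omega$. The error terms are quadratic forms in $W$ with coefficients of the stated size. Without them, (29) is an invertible affine recombination of the left sides of (15). For large $\Omega$, Lemma 4 therefore gives values of the mixed moments that are attained at $2^{p(n)}$ simple solutions $y$. These solutions persist when the $x$-coordinates are moved slightly.

It remains to make the configurations regular. We use the cubic case of the Alexander–Hirschowitz theorem [16]:

> If $D\ge5$ and $k(D+1)\le\binom{D+3}{3}$, then for $k$ points of $\mathbb R^D$ outside a proper algebraic set of configurations, the values and gradients at these points of a polynomial of degree at most three can be prescribed arbitrarily.

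For $D=2n+2$ and $k=8n+11$, the condition is $2n^2-15n-23\ge0$, which holds for $n\ge9$. Move the $x$-coordinates slightly to a generic position. Then the points $x_u$ are distinct and the theorem applies. Also, for each $\ell\le L$, the pure moments of grade at most $\ell$ have their maximal rank, which is locally constant.

If a displacement $(\delta x_u)$ annihilates the differentials of all pure moments up to grade $L$, then $\sum_u\nabla f(x_u)^T\delta x_u=0$ for every polynomial $f$ of degree at most three. By the theorem, $\delta x=0$. So the pure moments have full rank in $x$.

Near each of our solutions, the Jacobian of $M_{\le\ell}$ has the form

$$
\begin{bmatrix}\partial(\text{pure})/\partial x&0\\ *&\partial(\text{mixed})/\partial y\end{bmatrix}. \tag{30}
$$

The lower right block consists of rows of an invertible matrix. The rank of (30) is therefore the rank of the upper left block plus the number of mixed rows. This rank is locally constant, and it is full for $\ell=L$.

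Hence all $2^{p(n)}$ configurations are regular. They share the same distinct points $x_u$ and differ in $y$. So they have the same pure moments, and no two are permutations of each other. This proves the Proposition. ∎

### C. Other activation functions and trained output weights

The matched family does not depend on $g$. In its own dimension, where Lemma 3 is not needed, it applies to other two-layer networks.

**Theorem 3.** *Let $g$ be real analytic on $\mathbb R$ and not a polynomial, with every derivative of positive order bounded. Let $n\ge9$, $K=8n+11$ and $N=3n+2$. There are teachers (1), with all $B_i$ arbitrarily close to $e_1$, that have at least $2^{p(n)}-1$ inequivalent nondegenerate local minima of positive error. This holds both when the student's output weights are fixed to 1 and when they are trained.*

Examples are $\tanh$, the logistic function and softplus.

*Proof.* We follow the proof of Lemma 2 with a single cluster at $e_1$. Three points need checking.

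First, the functions (4), now including $\nu=0$, are independent. Separating the monomials in $\xi_2,\dots,\xi_N$ reduces a relation to equations $\sum_jc_jx^jg^{(m+j)}(x)=0$. The Taylor coefficients $\gamma_k$ of $g^{(m)}$ at zero then satisfy

$$
\gamma_k\sum_jc_j\,k(k-1)\cdots(k-j+1)=0.
$$

Infinitely many $\gamma_k$ are nonzero, so all $c_j$ vanish.

Second, for trained output weights $o_u$ we use the moments $\sum_uo_uX_u^\nu$, including $\nu=0$, near $o_u=1$. The rank of any set of pure moments in $(o,x)$ does not depend on the nonzero $o_u$, so it is locally constant at a generic $x$. At grade $L$ it is full, because the Alexander–Hirschowitz theorem prescribes values as well as gradients. Thus (30) gives regularity in the variables $(o,x,y)$, and the argument from (6) to (9) applies.

Third, suppose that one of the resulting students has zero error. Taylor expansion at $\xi=0$ gives $\sum_uo_u(J_u^T\xi)^k=\sum_u(B_u^T\xi)^k$ for infinitely many $k$. Choose $\xi$ near $e_1$ so that all these inner products are positive and distinct vectors give distinct values. Comparing the largest terms successively shows that the student is equivalent to the teacher. This happens for at most one member of the family. ∎

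## VI. Conclusion

We have determined, up to a constant factor in the exponent, the largest number of strict local minima of an error-function soft committee machine with $K$ hidden units in both networks and $N\ge K$ Gaussian inputs. It is $2^{\Theta(K^2)}$, and this order is attained on open sets of arbitrarily strongly correlated teachers. The Fisher information matrix is nonsingular at the minima we construct, so they attract NGD as well as GD. From three hidden units on, strong correlation can thus produce obstacles that no change of metric removes.

These are worst-case results. Our teachers have widely separated length scales, and by (9) their traps have very small errors. We have not estimated the probability of reaching a trap from a random initial state. For $N\ll K$, a gap also remains between the lower bound $2^{cKN}$ and Theorem 2.
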